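# Kingmakers in Voter Priming Campaigns: Equal Budgets, Spending Caps, and Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A candidate who cannot win an election may still decide it, by raising the salience of an issue that favors an ally. We add preferences over the identity of the winner to the linear priming game of Shaki, Aumann and Kraus, and ask which distributions of money guarantee a pure Nash equilibrium for every electorate and all preferences. We consider single-winner elections with $m\ge3$ candidates and fixed-order tie-breaking. If only candidates spend, and at least two have money, the guarantee holds exactly when all $m$ budgets are equal. An equilibrium is then given by a formula that does not involve the preferences. If one candidate has $1+\epsilon$ times the budget of each of the others, deciding whether a pure equilibrium exists is NP-hard, for every fixed rational $\epsilon>0$. With outside spenders, the largest individual cap that guarantees a pure equilibrium is a $1/m$ share of all the money. A share of $1/(2m-2)$ is the exact cap that guarantees a total investment whose winner no spender can change, whoever paid for what. The last result rests on a sharp plank-type inequality for affine partitions.

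## 1 Introduction

Campaigns compete over what an election is about. Spending that raises the salience of an issue is called *priming*, and it benefits whichever candidate is trusted on that issue, regardless of who pays. Shaki, Aumann and Kraus (2025), henceforth SAK, model this as a game in which candidates divide fixed budgets among issues.

Their candidates care only about their own results. Yet a trailing candidate usually has a view on who should govern, and priming lets it act on that view. The same holds for outside groups, which are not on the ballot at all. A regulator knows neither these sympathies nor the voters' opinions, but it can influence the budgets, through public financing or caps. Can a rule about money alone ensure that the campaign has a pure equilibrium?

The question is suggested by an example in Section 4.1 of SAK. Three candidates all prime the same issue, and none of them can change the winner. SAK present this equilibrium as an unnatural feature of their winner-take-all utility. Their three candidates happen to have equal budgets. We show that equal budgets produce such a profile in every electorate, and that no other division of the money among two or more of the candidates guarantees any pure equilibrium.

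### 1.1 Summary of Results

Call a strategy profile *locked* if no single player can change the winner. A locked profile is an equilibrium whatever the players' preferences over winners. Call the vector of total investments the *agenda*, and call it locked if every profile that adds up to it is locked. Table 1 lists three exact conditions.

| spenders | guaranteed in every electorate | if and only if |
|---|---|---|
| candidates only | a pure equilibrium, for all preferences | all budgets are equal, or only one is positive (Theorem 1) |
| any | a locked profile | nobody holds more than $1/m$ of the money (Theorem 4) |
| any | a locked agenda | nobody holds more than $1/(2m-2)$ of the money (Theorem 5) |

**Table 1: Summary of results**, for $m\ge3$ candidates and fixed-order tie-breaking.

The counterexamples for unequal budgets need only one primable issue and two blocs of allied candidates. If ties are broken by lottery, as in SAK, the first row holds up to a measure-zero set of score matrices (Theorem 2). A single slightly richer candidate makes the existence question NP-hard (Theorem 3). Under the cap in the third row, there is a locked profile in which all but at most $m-2$ players invest in a single issue.

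### 1.2 Related Work

Lu et al. (2019) and Estornell et al. (2020) study a single manipulator of issue salience. Denter (2020) studies two competing candidates. SAK allow many candidates, prove that vote-share maximizers have a pure equilibrium, and give counterexamples for utilities that combine victory with vote share. None of their existence results depends on how the money is distributed. They leave open the case in which candidates care only about their own victory. Our counterexamples use preferences among rivals and do not address that case.

Candidates who rank all possible winners, with themselves first, appear in the theory of strategic candidacy (Dutta, Jackson and Le Breton 2001). Requiring a pure equilibrium for all preferences is known as Nash-solvability of a game form (Gurvich 1975). The budget-aggregation games of Becker et al. (2025) have our strategy spaces, but their algorithms concern continuous utilities, such as linear, Leontief and $\ell_1$ utilities.

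The closest mathematical work is on plank problems (Bang 1951; Ball 1991; Kadets 2005). An *affine partition* divides a convex body $K$ according to which of $m$ affine functions is largest. Akopyan and Karasev (2012, Corollary 3.3) prove that the cells contain homothets of $K$ whose ratios sum to at least 1. The geometric content of our Lemma 2 is their theorem for a simplex. We give a short proof, in the style of Bang's lemma (see Balitskiy 2020), because we need an explicit solution and control over ties.

Locked agendas need something different: a single point that is far from every wall of its cell, in relative width. If $K$ is centrally symmetric, the center of a large homothet is such a point, but a simplex has no center of symmetry. Asymmetry is also the difficulty in Bang's affine plank conjecture (see Bakaev and Yehudayoff 2026). Proposition 1 gives the sharp bound for affine partitions without symmetry, and to our knowledge it is new. Its proof reads dual multipliers as a Markov chain, an idea of Hart and Schmeidler (1989). It then uses the argument behind Foster's network theorem (Foster 1949; Tetali 1994), together with the comparison of a chain to its symmetrization (Gaudillière and Landim 2014).

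## 2 Model

An *electorate* is defined as in SAK. It has voters $V$, candidates $C=\{1,\dots,m\}$ with $m\ge2$, and a finite set $I$ of issues. Voter $v$ has quality scores $q_i^v(c)\ge0$ with $\sum_c q_i^v(c)\le1$, and initial saliences $s_i^v(0)\ge0$ that sum to 1. Issue $i$ has responsiveness $\rho_i\ge0$. If a total of $w_i$ is invested in each issue $i$, then $v$ votes for $c$ with probability

$$\frac{\sum_i q_i^v(c)\,\bigl(s_i^v(0)+\rho_iw_i\bigr)}{1+\sum_i\rho_iw_i}.$$

The set $I$ includes a null issue $0$, which represents unspent money. The *leaders* are the candidates with the most expected votes. The *winner* is the leader with the smallest index, except in Section 3.2, where it is drawn by lottery.

**The Kingmaker Game.** The players form a finite set $P\supseteq C$, and those not in $C$ are *outside spenders*. Player $p$ has a budget $W^p\ge0$ and chooses $\mathbf w^p\in\mathbb R_{\ge0}^I$ with entries summing to $W^p$. The investment is *split* if it has two or more positive entries. The total budget is $W^*>0$, and $W_1\ge W_2$ are the budgets of the two richest players. An *agenda* is a nonnegative vector with entries summing to $W^*$. A profile produces the agenda $\mathbf w=\sum_p\mathbf w^p$.

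Each player has a utility $u^p:C\to\mathbb R$ and receives the utility of the winner. The only restriction is that every candidate strictly prefers its own victory to any other outcome.

**Definition 2.1.** The budgets are *stable* if the game has a pure Nash equilibrium for every electorate and all utilities.

### 2.1 Simplifications

By Theorem 1 of SAK, the expected votes rank the candidates in the same way as the scores $\mathbf Q^c\cdot\mathbf w$, where

$$Q_i^c=\frac1{W^*}\sum_{v}\sum_{j}q_j^v(c)s_j^v(0)+\rho_i\sum_vq_i^v(c).$$

The score matrix $Q$ can be computed in time linear in the number of voters. Candidate $a$ wins exactly when

$$(\mathbf Q^a-\mathbf Q^d)\cdot\mathbf w\ge0\ \text{ for all }d\ne a,\text{ strictly for }d<a. \tag{1}$$

Define

$$D_{ad}=\max_{i\in I}\,(Q_i^a-Q_i^d),\qquad R_{ad}=D_{ad}+D_{da}.$$

Let $i(a,d)$ be an issue attaining the maximum. We call it the *wedge issue* of $a$ against $d$. The number $R_{ad}$ is the range of $Q_i^a-Q_i^d$ over the issues. Moving one unit of money therefore changes the margin between $a$ and $d$ by at most $R_{ad}$.

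In constructing examples we may choose the scores freely.

**Lemma 1.** *Let $f_c$, for $c\in C$, be affine functions of variables $(w_i)_{i\in J}$. There is an electorate with issues $J\cup\{0,*\}$, where $\rho_0=\rho_*=0$, that ranks the candidates at every agenda as the values $f_c$ do.*

*Proof.* Add a common affine function to all the $f_c$ and rescale, so that $f_c=k^c_*+\sum_{i\in J}k_i^cw_i$ with all coefficients in $[0,1/m]$. Take identical voters with $s_*^v(0)=1$ and $q_i^v(c)=k_i^c$ for $i\in J\cup\{*\}$. Set $\rho_i=1$ on $J$. A voter then chooses $c$ with probability $f_c/(1+\sum_{i\in J}w_i)$. ∎

**Line Electorates.** Fix points $0=b_0<b_1<\dots<b_m=W^*$ and any ordering $c_1,\dots,c_m$ of the candidates. Let $J=\{1\}$ and $t=w_1$, and put

$$f_{c_j}(t)=\sum_{l=1}^{j-1}(t-b_l). \tag{2}$$

Since $f_{c_{j+1}}-f_{c_j}=t-b_j$, candidate $c_j$ is a leader exactly on the interval $T_j=[b_{j-1},b_j]$. It is the sole leader there, except at endpoints shared with another interval. The values of $t$ that player $p$ can reach by deviating form a closed interval of length $W^p$ inside $[0,W^*]$. We call this interval its *window*.

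## 3 Candidates as the Only Spenders

Throughout this section $P=C$.

### 3.1 Nash Equilibrium

**Theorem 1.** *Let $m\ge3$. The candidates' budgets are stable if and only if they are all equal or only one of them is positive. For equal budgets, Algorithm 1 computes a locked profile from $Q$ in $O(m^2|I|)$ arithmetic operations.*

**Algorithm 1: an equilibrium for equal budgets.**

1. Let $a$ be the smallest index that maximizes $\sum_cD_{ac}$.
2. Every candidate divides its budget into $m-1$ equal parts, and invests one part in $i(a,c)$ for each $c\ne a$.

We use one lemma for each direction. Both lemmas allow outside spenders, and we use them again in Section 4.

**Lemma 2.** *Let $\mu_c\ge0$, for $c\in C$, sum to $W^*$. Put $S_d=\sum_c\mu_cD_{dc}$, and let $a$ be the smallest index that maximizes $S$. There is a profile at which $a$ wins, and still wins after any deviation by a player whose budget is at most $\mu_a$.*

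*Proof.* Let $\mathbf z$ be the vector obtained by placing $\mu_c$ on the issue $i(a,c)$ for each $c\ne a$. Consider an agenda $\mathbf w\ge\mathbf z$ and a rival $d$. For $i=i(a,c)$,

$$Q_i^a-Q_i^d=D_{ac}-(Q_i^d-Q_i^c)\ge D_{ac}-D_{dc}.$$

The remaining money $\mathbf w-\mathbf z$ totals $\mu_a$, and every issue satisfies $Q_i^a-Q_i^d\ge-D_{da}=D_{aa}-D_{da}$. Summing over all the money gives

$$(\mathbf Q^a-\mathbf Q^d)\cdot\mathbf w\ge S_a-S_d. \tag{3}$$

The right side is nonnegative, and it is positive for $d<a$. By (1), $a$ wins at every agenda $\mathbf w\ge\mathbf z$.

If $\mu_a=W^*$, then $\mathbf z=0$ and any profile works. Otherwise let each player $p$ invest $W^p\mathbf z/(W^*-\mu_a)$. If $W^p\le\mu_a$, the players other than $p$ together invest

$$\frac{W^*-W^p}{W^*-\mu_a}\,\mathbf z\ge\mathbf z,$$

so $a$ wins whatever $p$ does. ∎

The opposite direction uses hide-and-seek on an interval, in the spirit of Sion and Wolfe (1957).

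**Lemma 3.** *If $W_2>0$ and $\lceil m/2\rceil W_1+\lfloor m/2\rfloor W_2>W^*$, the budgets are not stable.*

*Proof.* Let $\gamma=W^*/(\lceil m/2\rceil W_1+\lfloor m/2\rfloor W_2)<1$. Take a line electorate whose odd-numbered intervals have length $\gamma W_1$ and whose even-numbered intervals have length $\gamma W_2$.

The richest player supports the bloc of even-numbered candidates, and the second richest supports the odd-numbered bloc. If either player is a candidate, choose the ordering so that it belongs to the bloc it supports. Each of the two gets utility 3 from its own victory, 2 from that of any other member of its bloc, and 0 otherwise. The other players' utilities are arbitrary.

The odd intervals are pairwise disjoint and shorter than $W_1$, so no window of the richest player lies in their union. That player can therefore always make a member of its bloc the sole leader. The even intervals are pairwise disjoint and shorter than $W_2$, so the second player can do the same for its bloc. At every profile one of the two gets 0, and it has a profitable deviation. ∎

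The value 2 can be replaced by any number in $(0,3)$, so an arbitrarily weak loyalty to one's bloc is enough.

*Proof of Theorem 1.* For equal budgets, apply Lemma 2 with $\mu_c=W^*/m$ for all $c$. The resulting profile is locked, and it is the output of Algorithm 1. Computing $D$ dominates the running time. If only one budget is positive, its owner picks its favorite among the winners it can produce, and this is an equilibrium.

In the remaining case $W_2>0$, and the smallest budget is less than $W_1$. Since $\lceil m/2\rceil\ge2$,

$$W^*<2W_1+(m-2)W_2\le\lceil m/2\rceil W_1+\lfloor m/2\rfloor W_2,$$

and Lemma 3 applies. ∎

### 3.2 Ties Broken by Lottery

Suppose now that the winner is a uniformly random leader, and that players maximize expected utility.

**Theorem 2.** *Let $m\ge3$, with ties broken by lottery.*

1. *Suppose the budgets are equal. For each issue set, and every score matrix outside a set of Lebesgue measure zero, Algorithm 1 returns a pure equilibrium for all utilities.*
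2. *Suppose the budgets are not all equal and at least two are positive. Then some electorate and utilities admit no pure equilibrium, and this persists under all sufficiently small changes of $Q$.*

The first part holds because the maximizer in Algorithm 1 is generically unique. The second holds because the deviations in Lemma 3 succeed with room to spare. The appendix gives the details, and shows that the exceptional set cannot be dropped.

### 3.3 Almost Equal Budgets

With equal budgets, the answer to the existence question is always yes. A small advantage for one candidate makes the question intractable.

**Theorem 3.** *Fix a rational $\epsilon>0$. Deciding whether a given kingmaker game has a pure equilibrium is NP-hard, even if one candidate has budget $1+\epsilon$, every other candidate has budget 1, and nobody else spends. The numbers of candidates and issues are part of the input.*

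The proof is in the appendix. A long line electorate rules out all profiles except those near one end of the line. There, the richer candidate can be kept from electing an ally only if the others' investments form a vertex cover of a given graph.

## 4 Outside Spenders

We now allow any finite $P\supseteq C$ and any $m\ge2$.

### 4.1 Locked Profiles

**Theorem 4.**

1. *Every electorate has a locked profile if and only if $W_1\le W^*/m$.*
2. *The budgets are stable if $(m-1)W_1+W_2\le W^*$. This condition is also necessary if $W_1=W_2$, or if $m=3$ and $W_2>0$.*

*Proof.* If $W_1\le W^*/m$, apply Lemma 2 with equal $\mu_c$. Otherwise take a line electorate with equal intervals. Every window of the richest player meets the interiors of two intervals, so no profile is locked.

For the second part, let $c^*$ be a favorite candidate of the richest player. Put $\mu_c=W_1$ for $c\ne c^*$, and $\mu_{c^*}=W^*-(m-1)W_1\ge W_2$. If Lemma 2 selects $a\ne c^*$, its profile is locked. If $a=c^*$, only the richest player might be able to change the winner, and it cannot gain by doing so. In the two stated cases, a violation of the condition is exactly the hypothesis of Lemma 3. ∎

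In particular, for $m\ge3$ no cap above a $1/m$ share guarantees stability. Such a cap permits the two richest players to hold equal shares slightly above $1/m$.

### 4.2 Locked Agendas

The profile of Lemma 2 asks all players to spend in the same proportions. A locked agenda asks less. Only the totals have to be right, and the players may share out the issues in any way.

**Theorem 5.** *Every electorate has a locked agenda if and only if $W_1\le W^*/(2m-2)$. Under this condition, a locked profile in which at most $m-2$ players split their investment can be computed in polynomial time.*

The main step is the following inequality.

**Proposition 1.** *For every real matrix $Q$ there are a candidate $a$ and an agenda $\mathbf w$ such that*

$$(\mathbf Q^a-\mathbf Q^d)\cdot\mathbf w\ \ge\ \frac{W^*}{2m-2}\,R_{ad}\quad\text{for all }d\ne a,\text{ strictly for }d<a. \tag{4}$$

For a geometric reading, let the issues be the vertices of a polytope, and let $\mathbf Q^c$ list the values of an affine function $f_c$. Assume the differences $f_a-f_d$ are nonconstant. Then some cell $a$ of the affine partition contains a point outside the $m-1$ open planks of relative width $1/(m-1)$ centered on its walls $f_a=f_d$. The dimension plays no role. For comparison, Bang's affine plank conjecture, applied to all the walls, would give relative width $1/\binom m2$.

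The proof needs a lemma about flows. A *connected circulation* on a set $A\subseteq C$ is a nonnegative matrix $(F_{ad})_{a,d\in A}$ with zero diagonal and strongly connected support, such that $\sum_dF_{ad}=\sum_dF_{da}$ for every $a$.

**Lemma 4.** *Let $F$ be a connected circulation on $A$, where $|A|=k\ge2$. Put*

$$h_a=\max_{i\in I}\sum_{d\in A}F_{ad}(Q_i^a-Q_i^d),\qquad H=\sum_{a\in A}h_a.$$

*Then $H\ge0$ and $\sum_{a,d\in A}F_{ad}R_{ad}\le2(k-1)H$.*

The proof, in the appendix, bounds each $R_{ad}$ by $H$ times an effective resistance and then sums the resistances as in Foster's theorem.

*Proof of Proposition 1.* Scale so that $W^*=1$, and put $\kappa=1/(2m-2)$. Suppose that (4) is infeasible for every $a$. We claim that each $a$ then has a probability vector $(\lambda_{ad})_{d\ne a}$ with

$$\max_i\sum_d\lambda_{ad}(Q_i^a-Q_i^d)\le\kappa\sum_d\lambda_{ad}R_{ad}, \tag{5}$$

where the inequality is strict unless $\lambda_{ad}>0$ for some $d<a$.

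Write $G_d(\mathbf w)=(\mathbf Q^a-\mathbf Q^d)\cdot\mathbf w-\kappa R_{ad}$. There are two cases.

- No agenda satisfies $G_d\ge0$ for all $d>a$. Then $\max_{\mathbf w}\min_{d>a}G_d<0$, and the minimax theorem gives (5) strictly.
- Some agenda does. Then $a>1$. Maximize $s$ over agendas, subject to $G_d\ge s$ for $d<a$ and $G_d\ge0$ for $d>a$. The optimum is at most 0. Linear programming duality gives multipliers $\lambda_{ad}\ge0$ with $\sum_{d<a}\lambda_{ad}=1$ and $\sum_d\lambda_{ad}G_d\le0$ at every agenda. Normalizing gives (5).

This proves the claim. Now regard $\lambda$ as the transition matrix of a Markov chain on $C$. Let $A$ be a closed communicating class, with stationary distribution $\pi>0$. The diagonal of $\lambda$ is zero, so $|A|\ge2$, and $F_{ad}=\pi_a\lambda_{ad}$ is a connected circulation on $A$.

The smallest member of $A$ has no transition to a smaller index, so (5) is strict for it. Multiply (5) by $\pi_a$, sum over $A$, and apply Lemma 4:

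$$H<\kappa\sum_{a,d\in A}F_{ad}R_{ad}\le\frac{|A|-1}{m-1}\,H\le H.$$

This is a contradiction. ∎

*Proof of Theorem 5.* Put $\beta=W^*/(2m-2)$. Suppose that $W_1\le\beta$, and take $a$ and $\mathbf w$ as in (4). From any profile with total $\mathbf w$, a deviation moves at most $\beta$ units of money. It therefore lowers the margin of $a$ over $d$ by at most $\beta R_{ad}$. Condition (1) holds both before and after the deviation, so $\mathbf w$ is locked.

We can find $a$ and $\mathbf w$ by solving one linear program for each candidate. Next, maximize the margin of $a$ over one rival, keeping its other $m-2$ margins and the total investment fixed. This program has $m-1$ equality constraints. A basic optimal solution therefore uses at most $m-1$ issues, and it still satisfies (4).

Lay the players' budgets end to end along $[0,W^*]$, and cut this interval into the amounts required by those issues. There are at most $m-2$ cuts, so at most $m-2$ players split.

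Conversely, suppose that $W_1>\beta$. Take the line electorate with $b_j=(2j-1)\beta$ for $1\le j\le m-1$, and consider any agenda. Its value $t$ lies within $\beta$ of one of these points. Hence some $t'\in[0,W^*]$ with $|t'-t|<W_1$ has a different winner.

If $t'<t$, divide the agenda among the players so that the richest pays $\min(W_1,t)$ toward issue 1. If $t'>t$, divide it so that the richest pays $\min(W_1,W^*-t)$ toward the other issues. In either case that player can move to $t'$, so the agenda is not locked. ∎

## 5 Conclusions and Discussion

Once players care about who wins, the distribution of money determines whether a pure equilibrium can be guaranteed. Among three or more candidates, only equal financing or a monopoly provides the guarantee. With outside spenders, the largest sufficient cap is a $1/m$ share, whatever the numbers of voters, issues and spenders.

These are existence results. A locked profile may require a player to fund issues that hurt it, and we do not claim that campaigns converge to one. Theorem 1 shows, however, that for unequal budgets with at least two funded candidates, no other kind of pure equilibrium can be guaranteed either.

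Two questions remain. The first is to characterize stable budgets with outside spenders when $m\ge4$ and $W_1>W_2>0$, where Lemma 3 and Theorem 4 leave a gap. The second is to find the largest cap that guarantees a locked profile in which nobody splits.

## Appendix

### A.1 Proofs from Section 3

**Proof of Theorem 2.** For the first part, take $\mu_c=W^*/m$ in Lemma 2. If $S$ has a unique maximizer $a$, then by (3), $a$ is the sole leader before and after any deviation. The profile is then an equilibrium for all utilities.

Now fix any two candidates $a\ne d$. Adding $x$ to every entry of $\mathbf Q^a$ raises $D_{ac}$ by $x$ for each $c\ne a$, and lowers $D_{da}$ by $x$. It therefore raises $S_a-S_d$ by $W^*x$. Each line in this direction meets the closed set $\{Q:S_a=S_d\}$ exactly once, so the set has measure zero by Fubini's theorem. There are finitely many pairs $a,d$.

For the second part, use the game of Lemma 3. Against any investments of the others, each of the two richest players can give a member of its bloc a positive lead over all other candidates. The largest such lead is continuous in the others' investments. By compactness, it is bounded below by a positive constant. So after any sufficiently small change of $Q$, each of the two players can still always secure utility at least 2.

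At any profile, one of these two players has a leader outside its bloc. If there are $k$ leaders, that player's expected utility is at most $(2(k-1)+1)/k<2$. It therefore has a profitable deviation. ∎

**The exceptional set is needed.** Take a line electorate with three unit budgets and $b_1=1$, $b_2=2$. Let $c_1$ and $c_3$ form one bloc and $c_2$ the other, with utilities 3, 2 and 0 as above. Under lottery tie-breaking there is no pure equilibrium:

- If $t\notin[1,2]$, then $c_2$ gets 0 and can move $t$ into $[1,2]$.
- If $t\in(1,2)$, then $c_1$ gets 0 and can move $t$ out of $(1,2)$.
- If $t=1$, then $c_2$ can win alone, unless both rivals invest nothing in issue 1. In that case $c_3$ can move to $t=2$, raising its utility from 1 to $3/2$.
- The case $t=2$ is symmetric.

**Proof of Theorem 3.** We reduce from Vertex Cover. Let $(X,E)$ be a graph with $E\ne\emptyset$, and let $1\le k\le|X|$. Put

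$$\alpha=1+\epsilon,\qquad\delta=\frac{\min(\epsilon,1)}{10},\qquad s=\left\lceil\frac{3|E|+1}{\epsilon}\right\rceil,\qquad\ell=2s+2.$$

*Candidates and issues.* There are $\ell$ *line candidates* $c_1,\dots,c_\ell$. Each edge $e=xy$ has three *edge candidates*, $g_e$, $h_{e,x}$ and $h_{e,y}$. Candidate $c_2$ has budget $\alpha$, and all others have budget 1. Thus $m=\ell+3|E|$ and $W^*=m+\epsilon$.

We apply Lemma 1 with $J=X\cup E$. Let $t=W^*-\sum_{x\in X}w_x$ be the money not invested in vertices. Windows now refer to this $t$.

*Scores.* Put $b_0=0$, $b_1=\alpha+\delta$ and $b_2=\alpha+6\delta$. Then

$$0<W^*-b_2=2s+1+3|E|-6\delta<s(\alpha+1).$$

Let $\gamma=(W^*-b_2)/(s(\alpha+1))<1$. Divide $[b_2,W^*]$ into consecutive intervals $T_3,\dots,T_\ell$, of length $\gamma\alpha$ for odd indices and $\gamma$ for even ones. Give the line candidates twice the scores in (2). In particular, $f_{c_1}=0$ and $f_{c_2}=2(t-\alpha-\delta)$.

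With $\theta=(m-1)/(k+\frac12)$, give the edge candidates the scores

$$f_{g_e}=w_e-\alpha+2\delta,\qquad f_{h_{e,x}}=f_{g_e}+\delta\,\frac{w_x-\theta}{W^*}.$$

All three candidates of edge $e$ score at most $w_e-\alpha+3\delta\le t-\alpha+3\delta$. This bound is below $f_{c_1}$ when $t<\alpha-3\delta$, and below $f_{c_2}$ when $t>\alpha+5\delta$. Hence

$$\text{an edge candidate can be a leader only if }\ \alpha-3\delta\le t\le\alpha+5\delta. \tag{6}$$

*Utilities.* The bloc of $c_1$ consists of the odd line candidates. The bloc of $c_2$ consists of the even line candidates and all the $g_e$. These two players have utilities 3, 2 and 0 as in Lemma 3. Every other candidate cares only about its own victory. The construction takes polynomial time.

*A cover gives an equilibrium.* Suppose there is a vertex cover of size at most $k$, and enlarge it to size exactly $k$. Let every candidate divide its budget equally among the vertices of the cover. Then $t=0$ and $c_1$ wins.

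A deviation by a candidate with budget 1 leaves $t\le1<\alpha-3\delta$, so $c_1$ still wins. After a deviation by $c_2$ we have $t\le\alpha<b_1$, so $c_1$ beats all other line candidates. Every vertex $x$ of the cover still has $w_x\ge(m-1)/k>\theta$, so every $g_e$ is beaten by some $h_{e,x}$. No member of the bloc of $c_2$ can win, and the profile is an equilibrium.

*An equilibrium gives a cover.* By (6), an odd line candidate is the sole leader unless $t$ lies in $[\alpha-3\delta,b_2]$ or in some $T_j$ with even $j\ge4$. These intervals are pairwise disjoint and shorter than 1, because $9\delta<1$ and $\gamma<1$. So $c_1$ can always elect a member of its bloc. In an equilibrium such a member must win, and $c_2$ must be unable to elect any member of its own bloc.

Similarly, an even line candidate is the sole leader unless $t$ lies in $[0,\alpha+5\delta]$ or in some $T_j$ with odd $j\ge3$. These intervals are pairwise disjoint, and only the first has length at least $\alpha$. The window $[\tau,\tau+\alpha]$ of $c_2$ must therefore lie in the first, which gives $\tau\le5\delta$. Here $\tau$ is the amount that the other candidates invest outside the vertices.

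Let $\mathbf z$ be the total investment of the candidates other than $c_2$, and let $Y=\{x\in X:z_x\ge\theta\}$. Then $|Y|\le(m-1)/\theta=k+\frac12$, so $|Y|\le k$.

Suppose some edge $e=xy$ has no endpoint in $Y$, and let $c_2$ invest its whole budget in $e$. Then:

- $f_{g_e}\ge2\delta>0=f_{c_1}$.
- Both $h_{e,x}$ and $h_{e,y}$ score less than $g_e$, because $z_x,z_y<\theta$.
- The candidates of every other edge score at most $\tau-\alpha+3\delta\le8\delta-\alpha<0$.
- Each $c_j$ with $j\ge3$ scores less than $c_2$, because $t\le\alpha+5\delta<b_2$.

The winner is thus $g_e$ or $c_2$, so the deviation is profitable. This contradiction shows that $Y$ is a vertex cover. ∎

### A.2 Proofs from Section 4

**Proof of Lemma 4.** For $y,\phi\in\mathbb R^A$ define

$$(Ly)_c=\sum_bF_{cb}(y_c-y_b),\qquad(M\phi)_c=\sum_bF_{bc}(\phi_c-\phi_b),$$

$$\mathcal E(\phi)=\tfrac12\sum_{b,c}F_{bc}(\phi_b-\phi_c)^2.$$

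Since $F$ is a circulation, the entries of $Ly$ sum to zero, as do those of $M\phi$. For the same reason,

$$\phi\cdot Ly=y\cdot M\phi\qquad\text{and}\qquad\phi\cdot M\phi=\mathcal E(\phi).$$

For each issue $i$, let $y^i=(Q_i^c)_{c\in A}$ and $\sigma^i=h-Ly^i$. By the definition of $h$, the vector $\sigma^i$ is nonnegative. Its entries sum to $H$, so $H\ge0$.

*A potential for each pair.* Suppose $\phi$ is not constant. By strong connectivity, some arc enters the set of its maximizers from outside. Hence $(M\phi)_c>0$ for some maximizer $c$. Likewise, $(M\phi)_c<0$ for some minimizer $c$.

It follows that the kernel of $M$ consists of the constant vectors, so its image is the whole space of vectors with sum zero. Given $a\ne d$, we can therefore choose $\phi$ with $M\phi=\mathbf 1_a-\mathbf 1_d$, the difference of two unit vectors. By the previous paragraph, $\phi$ is largest at $a$ and smallest at $d$, and $\phi_a>\phi_d$.

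*Bounding the range.* For every issue $i$,

$$Q_i^a-Q_i^d=y^i\cdot M\phi=\phi\cdot Ly^i=\phi\cdot h-\phi\cdot\sigma^i.$$

The term $\phi\cdot h$ does not depend on $i$, and $\phi\cdot\sigma^i$ lies in $[H\phi_d,H\phi_a]$. Hence

$$R_{ad}\le H(\phi_a-\phi_d). \tag{7}$$

*Summing.* The quadratic form $\mathcal E$ is positive definite on $\mathbb R^A$ modulo the constants. Let $\psi^1,\dots,\psi^{k-1}$ be an orthonormal basis for it, and put

$$r_{ad}=\sum_{l=1}^{k-1}(\psi_a^l-\psi_d^l)^2.$$

Expanding $\phi$ in this basis and applying Cauchy–Schwarz gives $(\phi_a-\phi_d)^2\le\mathcal E(\phi)\,r_{ad}$. But $\mathcal E(\phi)=\phi\cdot M\phi=\phi_a-\phi_d>0$, so $\phi_a-\phi_d\le r_{ad}$. With (7), this gives $R_{ad}\le Hr_{ad}$ for all $a\ne d$. Therefore

$$\sum_{a,d}F_{ad}R_{ad}\le H\sum_{a,d}F_{ad}r_{ad}=H\sum_{l=1}^{k-1}2\,\mathcal E(\psi^l)=2(k-1)H.\qquad∎$$
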